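\documentclass[12pt,a4paper]{article}
\usepackage[top=25mm,bottom=25mm,left=20mm,right=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Entropy thresholds in the Poisson and central limit theorems\\
for the random $p$-adic hierarchical Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the hierarchical Laplacian of order $\alpha>0$ on $\mathbb{Q}_p$ and multiply its coefficients by $1+\eps(B)$, where the $\eps(B)$ are i.i.d.\ with an arbitrary non-degenerate law $\mu$, compactly supported in $(-1,1)$. We study the eigenvalues attached to the balls of a fixed size inside a growing ball. Let $H(\mu)\in(0,\infty]$ be the Shannon entropy of $\mu$. For almost every $\alpha$, and at almost every energy with respect to the integrated density of states, the unfolded eigenvalues converge to a compound Poisson process if $H(\mu)>\log p$, and to the empty process otherwise. The limit is Poisson when $\mu$ has no atoms. For almost every $\alpha$, the normalized arithmetic mean of the eigenvalues converges in total variation if and only if $H(\mu)>\alpha\log p$. For discrete $\mu$ and every $\alpha$ outside an explicit locally finite set, defined through Pisot numbers, this convergence is equivalent to the existence of the density of states. An example shows that exceptional values of $\alpha$ occur in both limit theorems.
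\end{abstract}

\section{Introduction}

Hierarchical Laplacians go back to Dyson's model of a long range ferromagnet \cite{Dyson}. Their eigenvalues are indexed by the balls of an ultrametric space and can be written down explicitly, see \cite{BK}. Bendikov, Grigor'yan, Molchanov and Samorodnitsky \cite{BGMS} perturbed the coefficients by i.i.d.\ random variables and proved two limit theorems: the eigenvalues are locally Poisson, and their arithmetic mean is asymptotically normal when the order of the operator is at least $1/2$. The first was refined by Bendikov, Braverman and Pike \cite{BBP}, see also \cite{BC2}. The second was strengthened by Bendikov and Cygan \cite{BC} to convergence in total variation, with a rate.

The Poisson theorems of \cite{BGMS,BBP} and the total variation theorems of \cite{BC} assume that the disorder has a bounded density. The former also assume that the order $\alpha$ exceeds $1$. It is noted in \cite{BBP} that the density assumption cannot simply be dropped, and the range $\alpha\le1$ is left open there. For the Anderson model too, Poisson statistics with a density \cite{Minami,Krit} and with discrete disorder \cite{Bourgain,Han} require quite different methods.

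In this paper we determine how much randomness the two limit theorems need. We work on $\mathbb{Q}_p$ and make no regularity assumption on the disorder law $\mu$. For each $\mu$ and Lebesgue almost every $\alpha>0$, the answer depends only on the entropy $H(\mu)$:
\begin{align*}
\text{compound Poisson statistics at almost every energy}&\iff H(\mu)>\log p,\\
\text{convergence of the mean in total variation}&\iff H(\mu)>\alpha\log p.
\end{align*}
These statements are contained in Theorems \ref{thm:poisson} and \ref{thm:clt}. For almost every $\alpha>1/2$ with $H(\mu)>\alpha\log p$, the rate found in \cite{BC} remains valid. Both theorems also give criteria for an individual $\alpha$. For instance, if $\mu$ has two atoms then, for every $\alpha$, the mean converges in total variation exactly when the associated Bernoulli convolution is absolutely continuous.

The main difficulty is the Poisson theorem for $\alpha\le1$. A ball of height $N$ carries $p^N$ eigenvalues. The disorder above it shifts all of them by an amount of order $p^{-\alpha N}$, which is at least the mean spacing. We therefore need a local limit theorem for the finite sums $\sum_{j<k}a^j\eps_j$, $a=p^{-\alpha}$, at scales far below their last term $a^k$. Theorem \ref{thm:llt} provides it, for almost every $a>e^{-H(\mu)}$, down to the scale $e^{-hk}$ for every $h<H(\mu)$. No larger exponent than $H(\mu)$ is possible, because most of the mass sits on about $e^{H(\mu)k}$ points.

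For infinite sums with finitely many digits, absolute continuity for almost every parameter is due to Solomyak \cite{Sol}, Shmerkin \cite{Shm} and Shmerkin and Solomyak \cite{ShSo}, the last two building on Hochman \cite{Hoch}. We borrow from \cite{Shm} the idea of splitting the sum into a part of full dimension and a part with Fourier decay. The usual sources of these two properties, Hochman's theorem and the Erd\H{o}s--Kahane argument, concern scales above $a^k$. We obtain both below that scale from the restricted projection theorem of Gan, Guo and Wang \cite{GGW}. Finite Bernoulli convolutions at fine scales were studied earlier by Benjamini and Solomyak \cite{BS}, whose upper bounds hold in an interval of transversality.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Hierarchical Laplacian.}
Fix an integer $p\ge2$ and $\alpha>0$, and put
\[
a=p^{-\alpha},\qquad \ell=\log(1/a)=\alpha\log p .
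\]
Let $\cH_k$, $k\in\Z$, be the horocycle consisting of the balls of $\mathbb{Q}_p$ of Haar measure $p^k$. Set $C(B)=(p^\alpha-1)a^k$ for $B\in\cH_k$. The hierarchical Laplacian of order $\alpha$ is
\[
Lf(x)=\sum_{B\ni x}C(B)\Big(f(x)-\frac1{|B|}\int_Bf\Big).
\]
Each ball $B$ contributes the eigenvalue $\lambda(B)=\sum_{D\supseteq B}C(D)$, with $p-1$ independent eigenfunctions, and these form a complete system \cite{BK}. We count one eigenvalue per ball.

\paragraph{Random perturbations.}
Let $\eps(B)$ be i.i.d.\ with law $\mu$. Throughout, $\mu$ has compact support in $(-1,1)$ and is not a point mass. Replace $C(B)$ by $C(B)(1+\eps(B))$. We call the balls of $\cH_0$ \emph{leaves}. If $B$ is a leaf and $B_j\in\cH_j$ contains it, the perturbed eigenvalue is
\[
\lambda(B,\omega)=p^\alpha+(p^\alpha-1)U(B),\qquad U(B)=\sum_{j\ge0}a^j\eps(B_j).
\]
We fix one leaf $B$ and write $\eps_j=\eps(B_j)$, $U=U(B)$ and $U_k=\sum_{j<k}a^j\eps_j$. We study the $n=p^N$ leaves contained in $O=B_N$ as $N\to\infty$.

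Let $\nu$ and $\nu_k$ be the laws of $U$ and $U_k$, and let $F$ be the distribution function of $\nu$. Up to the above affine change of variable, $\nu$ is the integrated density of states \cite{BGMS}. By L\'evy's theorem on infinite convolutions it has no atoms. The \emph{density of states exists} if $\nu$ is absolutely continuous.

\paragraph{Entropy and dimension.}
Let $H(\mu)$ be the supremum of $-\sum_i\mu(E_i)\log\mu(E_i)$ over finite Borel partitions. It is the Shannon entropy of the atoms if $\mu$ is discrete, and is infinite otherwise. Let $H(\nu,\delta)$ be the entropy of $\nu$ with respect to the grid of mesh $\delta$, and put
\[
\dim\nu=\limsup_{\delta\to0}\frac{H(\nu,\delta)}{\log(1/\delta)}.
\]
If $H(\mu)<\ell$, then $\nu$ is singular. Indeed, let $H(\mu)<h<\ell$. By the law of large numbers, with probability tending to one $U$ lies in a fixed union of at most $e^{hk}$ intervals of length $O(a^k)$.

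\paragraph{Smoothing and concentration.}
We write $\|\cdot\|$ for the total variation norm, $\widehat\rho(t)=\int e^{2\pi it\cdot x}\rho(dx)$, and $|x|_\Z=\operatorname{dist}(x,\Z)$. Positive constants $c,C$ may change from line to line. If $\eps^*$ is the difference of two independent variables with law $\mu$, then
\begin{equation}\label{eq:sin}
1-|\widehat\mu(t)|^2=2\,\E\sin^2(\pi t\eps^*)\ge8\,\E|t\eps^*|_\Z^2 .
\end{equation}

Fix a Schwartz probability density $\psi$ with $\widehat\psi$ supported in $[-1,1]$. Let $Z$ be an independent variable with density $\psi$, and let $\psi_\delta$ be the density of $\delta Z$. If $\rho$ has mass at most one and is supported in a fixed bounded interval, then for $\delta\le r\le1$
\begin{equation}\label{eq:L1L2}
\|\rho*(\psi_\delta-\psi_r)\|\le C\big\|\widehat\rho\,(\widehat\psi_\delta-\widehat\psi_r)\big\|_2+Cr,
\qquad |\widehat\psi_\delta(t)-\widehat\psi_r(t)|\le Cr|t|.
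\end{equation}

For a measure $\rho$ on $\R^m$, let $Q(\rho;\delta,M)$ be the supremum of the masses of unions of at most $M$ closed cubes of side $\delta$. It is convex in $\rho$ and does not increase under convolution with a probability measure. Every probability measure $\rho$ can be split into positive parts $\rho'+\rho''$ with
\begin{equation}\label{eq:split}
\|\rho''\|\le Q(\rho;\delta,\delta^{-m+\eta}),\qquad
\int_{|t|\le1/\delta}|\widehat{\rho'}(t)|^2dt\le C\delta^{-\eta}.
\end{equation}
To see this, let $\rho''$ be the restriction of $\rho$ to the grid cubes of mass greater than $\delta^{m-\eta}$. The convolution of $\rho'$ with the uniform law on a ball of radius $\delta/10$ has density at most $C\delta^{-\eta}$, and Plancherel's formula applies.

\paragraph{Restricted projections.}
Let $1\le m\le d$ and $d\ge2$. For $x\in\R^d$ and $y\in[-1,1]$ put
\[
P_x(y)=\sum_{i<d}x_i\frac{y^i}{i!},\qquad \pi_yx=\big(P_x(y),\dots,P_x^{(m-1)}(y)\big)\in\R^m .
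\]
Up to a uniformly bi-Lipschitz linear map, $\pi_y$ is the orthogonal projection onto the $m$-th order tangent space of the moment curve. In these coordinates \cite[Theorem 2.1]{GGW} reads as follows.

\begin{theorem}[Gan, Guo, Wang]\label{thm:GGW}
Let $0<s<m$ and $\tau>0$. Let $Y$ be a $\delta$-net of $[-1,1]$, and for $y\in Y$ let $\mathbb W_y$ be a family of $\delta$-cubes in $\R^m$. Let $\sigma$ be a finite measure on the unit ball of $\R^d$ giving mass at most $KR^s$ to every ball of radius $R>0$. Suppose that every $x\in\operatorname{supp}\sigma$ satisfies $\pi_yx\in\bigcup\mathbb W_y$ for at least $\delta^{\tau-1}$ points $y\in Y$. Then
\[
\sum_{y\in Y}\#\mathbb W_y\ge c(\tau,d,s)\,\|\sigma\|\,K^{-1}\delta^{-1-s+C(d)\sqrt\tau}.
\]
\end{theorem}

\begin{corollary}\label{cor:GGW}
Fix $0<s\le m$, $\eta>0$ and a bounded subset of $\R^d$. There is $c>0$ such that the following holds for all small $\delta$. If $\sigma$ is supported in this set, $\|\sigma\|\le1\le K$, and $\sigma$ gives mass at most $KR^s$ to every ball of radius $R\ge\delta$, then
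\[
\int_{-1}^1Q(\pi_y\sigma;\delta,K^{-1}\delta^{-s+\eta})\,dy\le\delta^c .
\]
\end{corollary}

\begin{proof}
Decreasing $s$ and $\eta$ by the same small amount, we may assume $s<m$. After a dilation and a convolution with the uniform law on a $\delta$-ball, $\sigma$ is supported in the unit ball and satisfies the ball condition for all $R>0$, with constant $CK$. Changing $x$ and $y$ by $O(\delta)$ changes $\pi_yx$ by $O(\delta)$. Hence the integral is at most
\[
C\delta\sum_{y\in Y}\sigma\Big\{x:\pi_yx\in\bigcup\mathbb W_y\Big\}
\]
for some families with $\#\mathbb W_y\le CK^{-1}\delta^{-s+\eta}$. The points $x$ counted fewer than $\delta^{\tau-1}$ times contribute at most $C\delta^\tau$. The others form a closed set. By Theorem \ref{thm:GGW}, applied to the restriction of $\sigma$, this set has mass at most $C_\tau\delta^{\eta-C(d)\sqrt\tau}$. Take $\tau$ small.
\end{proof}

\paragraph{Pisot numbers.}
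A Pisot number is a real algebraic integer $\theta>1$ whose other conjugates have modulus less than one. The integers $2,3,\dots$ are included. Pisot's theorem \cite[Chapter I]{Salem} states that if $\theta>1$, $x\ne0$ and $\sum_j|\theta^jx|_\Z^2<\infty$, then $\theta$ is a Pisot number and $x\in\mathbb{Q}(\theta)$. Define
\[
\mathcal E_p=\big\{\alpha>1:\ p^{\alpha-1}\text{ is Pisot and its other conjugates have modulus}<p^{-1/2}\big\}.
\]
The norm of such a number $\theta$ is a non-zero integer, so $1\le\theta p^{-(\deg\theta-1)/2}$. A bound on $\theta$ therefore bounds its degree and all its conjugates. Thus $\mathcal E_p$ has finitely many points in every bounded interval.

\section{Local limit theorem}

The following theorem is the analytic input for both main results.

\begin{theorem}\label{thm:llt}
Fix $\mu$. For almost every $\alpha>0$ the following statements hold.
\begin{enumerate}
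\item $\dim\nu\ge\min\{1,H(\mu)/\ell\}$.
\item If $\ell<h<H(\mu)$, then there are $C,\gamma>0$ such that for all $k$
\begin{equation}\label{eq:llt}
\|\nu_k*\psi_\delta-\nu_k*\psi_r\|\le Cr^\gamma\qquad\text{whenever }e^{-hk}\le\delta\le r\le1 .
\end{equation}
Moreover, $\nu$ is absolutely continuous and $\|\nu-\nu*\psi_r\|\le Cr^\gamma$.
\end{enumerate}
\end{theorem}

We first prove a non-concentration estimate. It will be used for two different digit laws.

\begin{lemma}\label{lem:dim}
Let $w_j$ be i.i.d.\ with a compactly supported law $\mu'$. Fix $m\in\{1,2\}$, $0<s\le m$, an integer $q\ge2$, an interval $J=[a_1,a_2]\subset(0,1)$, and $h$ with
\[
s\log(1/a_1)\le h<(1-1/q)H(\mu').
\]
Put $k(\delta)=\lceil sh^{-1}\log(1/\delta)\rceil$ and $P(z)=\sum_{j<k(\delta),\,q\nmid j}w_jz^j$. Let $\rho_{\delta,b}$ be the law of $P(b)$ if $m=1$, and of $(P(b),P'(b))$ if $m=2$. For every $\eta>0$ there is $c>0$ such that, for all small $\delta$,
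\[
\int_JQ(\rho_{\delta,b};\delta,\delta^{-s+\eta})\,db\le\delta^c .
\]
\end{lemma}

Adding further independent terms to $P$ can only decrease the integrand. We shall use this without comment.

\begin{proof}
Write $k=k(\delta)$. Choose a finite partition $\{E_i\}$ with masses $p_i=\mu'(E_i)>0$ and entropy greater than $hq/(q-1)$. For each $j$ take independent points $z_{ji}$ with laws $\mu'(\cdot\mid E_i)$ and an independent index $I_j$ with law $(p_i)$. We realize $w_j$ as $z_{jI_j}$.

Call $j$ \emph{free} if $q\nmid j$ and the points $(z_{ji})_i$ are $\beta$-separated. Put $\iota_j=-\log p_{I_j}$ if $j$ is free and $\iota_j=0$ otherwise. Fix $\beta>0$ so small that $\E\iota_j>hq/(q-1)$ for $q\nmid j$. Let $K=\delta^{-\eta/4}$. The exponential Chebyshev inequality with a small exponent $v>0$ gives
\begin{equation}\label{eq:chernoff}
\PP\Big(\sum_{j<i}\iota_j<hi-\log K\text{ for some }i\le k\Big)\le CK^{-v}\sum_{i\ge0}e^{-ci}\le CK^{-v}.
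\end{equation}

Condition on all $z_{ji}$ and on $I_j$ for the non-free $j$. Let $\sigma$ be the conditional law of $P$, restricted to the complement of the event in \eqref{eq:chernoff}. By convexity it suffices to prove the estimate for $\sigma$, uniformly in the conditioning. This measure has two properties.
\begin{itemize}
\item Two distinct polynomials in its support differ by at least $\beta$ in the first coefficient at which they differ.
\item For $i\le k$, the polynomials with prescribed first $i$ coefficients have mass at most $Ke^{-hi}\le Ka_1^{si}$. Each single polynomial has mass at most $Ke^{-hk}\le K\delta^s$.
\end{itemize}

The power series $g$ with $|g(0)|\ge\beta$ and coefficients bounded by $\operatorname{diam}\operatorname{supp}\mu'$ form a compact family of non-zero analytic functions in the unit disc. Hence, as in \cite{Hoch}, there is an integer $d_0\ge1$ such that $\max_{i\le d_0}|g^{(i)}(b_0)|\ge1/d_0$ for all such $g$ and all $b_0\in J$. Taylor's formula then gives, for small $r$,
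\begin{equation}\label{eq:order}
\sup_{|y|\le1}|g(b_0+ry)|\ge cr^{d_0}.
\end{equation}

Put $\tau=\eta/(8d_0)$ and fix $d>\max\{2,1/\tau\}$. Tile $J$ by intervals $[b_0-r,b_0+r]$ with $\delta^\tau\le r\le2\delta^\tau$. On one such interval, associate with $P$ the vector $x(P)=(r^iP^{(i)}(b_0))_{i<d}$. These vectors lie in a fixed bounded set, and
\begin{equation}\label{eq:taylor}
P(b_0+ry)=P_{x(P)}(y)+O(\delta),\qquad rP'(b_0+ry)=P'_{x(P)}(y)+O(\delta).
\end{equation}

Suppose that $x(P)$ and $x(\widetilde P)$ lie in a ball of radius $R\ge\delta$ and that $P,\widetilde P$ first differ at index $i$. Writing $P-\widetilde P=z^ig$, we get from \eqref{eq:order} and \eqref{eq:taylor} that $a_1^i\le CRr^{-d_0}$. Let $i_0\ge0$ be the least integer satisfying this inequality. All polynomials mapped into the ball have the same first $\min\{i_0,k\}$ coefficients. Their mass is therefore at most
\[
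K\max\{a_1^{i_0},\delta\}^s\le CKr^{-2d_0}R^s\le C\delta^{-\eta/2}R^s .
\]
Apply Corollary \ref{cor:GGW} to the image of $\sigma$ under $x(\cdot)$, with $\eta/4$ in place of $\eta$. It controls unions of $c\delta^{-s+3\eta/4}$ cubes. By \eqref{eq:taylor}, each $\delta$-cube for $P(b)$ or $(P(b),P'(b))$, with $b=b_0+ry$, is accounted for by $O(1)$ cubes for $\pi_yx(P)$. So our interval contributes at most $r\delta^c$ to the integral. Summing over the intervals completes the proof.
\end{proof}

The next lemma gives Fourier decay for a sum of $k$ terms up to the frequency $e^{Ak}$, with $A$ arbitrarily large.

\begin{lemma}\label{lem:fourier}
For almost every $b\in(0,1)$ and every $A>0$ there are $c,t_0>0$ such that, for all $k$,
\[
\sum_{j<k}\big(1-|\widehat\mu(b^jt)|^2\big)\ge c\log|t|\qquad\text{whenever }t_0\le|t|\le e^{Ak}.
\]
\end{lemma}

\begin{proof}
It suffices to treat an integer $A$ and $b$ in a fixed interval $J=[a_1,a_2]\subset(0,1)$. For large dyadic $R$ put $k_R=\lceil(\log R)/(2A)\rceil$ and
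\[
G_R=\Big\{b\in J:\ \sum_{j<k_R}|b^jt|_\Z^2\le c_0\log R\text{ for some }t\in[R,2R]\Big\}.
\]
We shall show that $|G_R|\le CR^{-c}$ if $c_0$ is small. Then almost every $b$ belongs to finitely many $G_R$. The lemma follows from \eqref{eq:sin}, by applying this to $|t\eps^*|$ on an event of positive probability on which $|\eps^*|$ is bounded below. Note that $k_R\le k$ when $R$ is large and $R\le2e^{Ak}$.

Let $\mu'$ give mass $2/3$ to $0$ and spread the remaining mass uniformly over $\{1,\dots,D\}$. Then $H(\mu')\ge\frac13\log D$. Also $|\widehat{\mu'}|\ge1/3$ and $|\widehat{\mu'}(u)|^2\ge1-C_D|u|_\Z^2$, whence
\begin{equation}\label{eq:lazy}
|\widehat{\mu'}(u)|\ge\exp(-C'_D|u|_\Z^2).
\end{equation}
Fix $D$ so large that Lemma \ref{lem:dim} applies with $m=s=q=2$ and $h=\max\{8A,2\log(1/a_1)\}$. Take $\delta=1/(4R)$ and $\eta=1/20$. For large $R$ we have $k(\delta)\le k_R$.

Let $P(z)=\sum_{j<k_R}w_jz^j$, with $w_j$ i.i.d.\ of law $\mu'$, and let $\rho_b$ be the law of $(P(b),P'(b))$. By Lemma \ref{lem:dim}, Markov's inequality and \eqref{eq:split}, there is $c_1>0$ with the following property. For $b_0\in J$ outside a set of measure $R^{-c_1}$ we have $\rho_{b_0}=\rho'+\rho''$, where
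\begin{equation}\label{eq:jetL2}
\|\rho''\|\le R^{-c_1},\qquad\int_{|\zeta|\le4R}|\widehat{\rho'}(\zeta)|^2d\zeta\le CR^{1/20}.
\end{equation}
Call such $b_0$ good. Fix $0<\tau<\min\{c_1,1/20\}$ and put $c_0=\tau/C'_D$.

Let $b_0$ be good, let $b\in G_R$ satisfy $|b-b_0|\le R^{-2/3}$, and let $t$ be as in the definition of $G_R$. By \eqref{eq:lazy}, $|\E e^{2\pi itP(b)}|\ge R^{-\tau}$. On the other hand,
\[
tP(b)=tP(b_0)+t(b-b_0)P'(b_0)+O(R^{-1/3}).
\]
Hence $|\widehat{\rho'}|\ge R^{-\tau}/2$ at the point $\zeta_b=(t,t(b-b_0))$. Since $\widehat{\rho'}$ is uniformly Lipschitz, $|\widehat{\rho'}|\ge R^{-\tau}/4$ on a disc of radius $cR^{-\tau}$ around $\zeta_b$.

The vector $\zeta_b$ has length at least $R$ and slope $b-b_0$. Thus $R^{-1}$-separated values of $b$ give disjoint discs. By \eqref{eq:jetL2} there are at most $CR^{1/20+4\tau}\le CR^{1/4}$ of them. So the part of $G_R$ within distance $R^{-2/3}$ of $b_0$ has measure at most $CR^{-3/4}$. The good set is covered by $CR^{2/3}$ such neighbourhoods, and therefore $|G_R|\le CR^{-1/12}+R^{-c_1}$.
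\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:llt}]
Apply Lemma \ref{lem:dim} with $\mu'=\mu$, $m=1$, and all admissible rational choices of the other parameters. By Markov's inequality and the Borel--Cantelli lemma, almost every $a$ has the following property: for each such choice with $a\in J$, there is $c>0$ such that
\begin{equation}\label{eq:BC}
Q(\rho_{\delta,a};\delta,\delta^{-s+\eta})\le\delta^c\quad\text{for all small dyadic }\delta .
\end{equation}
We may also assume that Lemma \ref{lem:fourier} holds for $b=a^q$, for every $q\ge2$.

Every positive rational $s<\min\{1,H(\mu)/\ell\}$ is admissible for suitable $h,q,J$. By \eqref{eq:BC}, the grid intervals of $\nu$-mass at least $\delta^{s-\eta}$ carry total mass $o(1)$. Thus $\dim\nu\ge s-\eta$, which proves the first statement.

For the second, take $s=1$, a rational $h_1\in(h,H(\mu))$ as the entropy parameter in Lemma \ref{lem:dim}, and $q$ large. Write $\nu_k=\rho_k*\chi_k$, where $\chi_k$ is the law of the terms with $q\mid j$ and $\rho_k$ is the law of the others. By Lemma \ref{lem:fourier} there is a rational $\gamma_0\in(0,1)$ with
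\[
|\widehat{\chi_k}(t)|\le C|t|^{-\gamma_0}\qquad\text{for }|t|\le2e^{hk}.
\]
Let $\delta\ge e^{-hk}/2$ be small and dyadic. Then $k(\delta)\le k$, because $h_1>h$. Split $\rho_k=\rho'+\rho''$ as in \eqref{eq:split}, with $\eta=\gamma_0$. By \eqref{eq:BC}, $\|\rho''\|\le\delta^c$.

For $\delta\le\delta'\le\delta''\le2\delta$, the function $\widehat{\chi_k}(\widehat\psi_{\delta'}-\widehat\psi_{\delta''})$ is supported in $|t|\le1/\delta$ and bounded by $C\delta^{\gamma_0}$. So \eqref{eq:L1L2} gives
\[
\|\nu_k*(\psi_{\delta'}-\psi_{\delta''})\|\le2\delta^c+C\delta^{\gamma_0/2}.
\]
Summing over dyadic scales proves \eqref{eq:llt}. Since $\nu$ is the convolution of $\nu_k$ with a probability measure for every $k$, the same bound holds for $\nu$ and all $0<\delta\le r$. Hence $\nu*\psi_\delta$ is Cauchy in $L^1$, and its limit is a density for $\nu$.
\end{proof}

\section{Poisson limit theorem}

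For a leaf $B'$ let $V(B')=F(U(B'))$ be its eigenvalue unfolded by the integrated density of states. It is uniform on $[0,1]$. For $u\in(0,1)$ define the point process
\[
\xi_{N,u}=\sum_{B'\in\cH_0,\ B'\subseteq O}\boldsymbol\delta_{n(V(B')-u)} .
\]
On any bounded interval its intensity is Lebesgue measure once $N$ is large. ``Almost every $u$'' refers to Lebesgue measure, and corresponds to almost every energy with respect to the integrated density of states.

Write $V=V(B)$. Let $\kappa_k$ be the number of leaves $B'\subseteq B_k$ with $U(B')=U(B)$, and let $\kappa=\lim_k\kappa_k$ be the multiplicity of $\lambda(B,\omega)$ in the whole horocycle. The main result of the paper is the following.

\begin{theorem}\label{thm:poisson}
Let $\mu$ be any non-degenerate law with compact support in $(-1,1)$.
\begin{enumerate}
\item If $H(\mu)\le\log p$, then for every $\alpha>0$ we have $\kappa=\infty$ a.s., and for almost every $u$ the process $\xi_{N,u}$ converges in law to the empty process.
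\item If $H(\mu)>\log p$, then for almost every $\alpha>0$ we have $\kappa<\infty$ a.s., and for almost every $u$
\[
\xi_{N,u}\longrightarrow\sum_{m\ge1}m\,\Pi_m\quad\text{in law}.
\]
Here the $\Pi_m$ are independent Poisson processes on $\R$ with intensities $\PP(\kappa=m\mid V=u)/m$. If $\mu$ has no atoms, the limit is the Poisson process of intensity one.
\item The conclusion of statement 2 holds for every $\alpha$ with $\alpha\dim\nu>1$. It holds for every $\alpha>0$ if $\mu$ dominates a non-zero positive measure whose Fourier transform vanishes at infinity.
\end{enumerate}
\end{theorem}

We derive the convergence from a single mixing condition.

\medskip
\noindent\textbf{(M)} \emph{There are $h>\log p$ and $c>0$ such that, for all large $k$, every partition $\mathcal J$ of $\R$ into at most $e^{hk}$ intervals, and every $|w|\le a^k/(1-a)$,}
\[
\sum_{J\in\mathcal J}\big|\PP(U_k+w\in J)-\nu(J)\big|\le e^{-ck}.
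\]
Since $|U-U_k|\le a^k/(1-a)$, condition (M) controls the conditional law of $U$ given $(\eps_j)_{j\ge k}$.

\begin{lemma}\label{lem:M}
Each of the following assumptions implies \textup{(M)}.
\begin{enumerate}
\item[(i)] $\alpha\dim\nu>1$.
\item[(ii)] For some $h_1>\log p$ and every small $\tau>0$, the norm $\|\nu_k*\psi_\delta-\nu_k*\psi_r\|$ with $\delta=e^{-h_1k}$ and $r=e^{-\tau k}$ decays exponentially in $k$.
\item[(iii)] $\mu\ge v\mu_0$, where $v>0$ and $\mu_0$ is a probability measure with $\widehat{\mu_0}(t)\to0$ as $|t|\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use the submultiplicativity of moment sums of self-similar measures, as in \cite{ShSo}. For real $q>1$ let $\Sigma_l$ be the supremum of $\sum_I\nu(I)^q$ over all translates of the grid of mesh $a^l$. The measure $\nu$ is the convolution of $\nu_k$ with the law of $a^kU$. Split $\nu_k$ over the grid of mesh $a^k$. An interval of length $a^{k+l}$ is charged by at most $C_0=C_0(a)$ of the resulting pieces of $\nu$. So H\"older's and Jensen's inequalities give
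\[
\Sigma_{k+l}\le C_0^{q-1}\Big(\sum_I\nu_k(I)^q\Big)\Sigma_l ,
\]
where $I$ runs over the grid of mesh $a^k$.

Choose $\log p<h<h_1<\ell\dim\nu$. As $H(\nu_k,a^k)=H(\nu,a^k)+O(1)$, there is $k_0$ with $H(\nu_{k_0},a^{k_0})>h_1k_0+\log C_0$. For $k=k_0$ and $q$ close to $1$, the factor in front of $\Sigma_l$ is then at most $e^{-(q-1)h_1k_0}$. Hence $\Sigma_k\le Ce^{-(q-1)h_1k}$ for all $k$. By H\"older's inequality, any $Ce^{hk}$ intervals of length $a^k$ have exponentially small total $\nu$-mass. If $U_k+w$ and $U$ lie in different intervals of $\mathcal J$, then $U$ is within $Ca^k$ of an endpoint. This proves (M).

(ii) Take $\tau<\ell/2$ so small that $h=h_1-3\tau>\log p$. The density $f=\nu_k*\psi_r$ satisfies $\|f\|_\infty\le C/r$ and $\|f(\cdot-w)-f\|_1\le C|w|/r$. So, uniformly in the admissible $w$, the law of $U_k+w+\delta Z$ is exponentially close to $f$ in total variation.

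The $(\delta/r)$-neighbourhood of the endpoints of $\mathcal J$ has $f$-mass at most $Ce^{hk}\delta r^{-2}=Ce^{-\tau k}$, and $\PP(|Z|>1/r)\le Cr$. Thus $U_k+w$ and $U_k+w+\delta Z$ lie in the same interval except with exponentially small probability. It follows that $\sum_J|\PP(U_k+w\in J)-\int_Jf|\le Ce^{-ck}$. Averaging over $w=U-U_k$ gives the same bound for $\nu$, and (M) follows.

(iii) We verify (ii) with any $h_1>\log p$. Mark the indices independently with probability $v$, so that the marked digits have conditional law $\mu_0$. Put $i=\lfloor\tau k/(3\ell)\rfloor\le k$. Except with exponentially small probability, at least $vi/2$ of the indices $j<i$ are marked. For a sufficiently large constant $T$, the conditional characteristic function of $U_k$ is then at most $e^{-h_1k}=\delta$ in modulus on $|t|\ge Ta^{-i}$. The square of the $L^2$-norm in \eqref{eq:L1L2} is thus at most $Cr^2(Ta^{-i})^3+C\delta\le Cr$.
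\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poisson}]
We repeatedly use Lebesgue's differentiation theorem in the following form. For a bounded random variable $Y$ and almost every $u$,
\begin{equation}\label{eq:leb}
n\,\E[Y;\ n(V-u)\in I]\to|I|\,\E[Y\mid V=u]\quad\text{for every bounded interval }I.
\end{equation}
Only countably many $Y$ will occur.

\medskip
\noindent\textbf{The case $H(\mu)\le\log p$.}
Here $\mu$ is discrete. The word of a leaf $B'\subseteq B_k$ is $(\eps(B'_j))_{j<k}$. For a word $\mathbf w$, let $N_{\mathbf w}$ be the number of leaves of $B_k$ that carry it. By symmetry among the leaves,
\[
\E\big[1/N_{\mathbf w};\ B\text{ has word }\mathbf w\big]=p^{-k}\,\PP(N_{\mathbf w}\ge1).
\]
Leaves with the same word have the same eigenvalue. Therefore, for every $k$,
\[
\E[1/\kappa\mid\eps_0,\eps_1,\dots]\le e^{-T_k}\sup_{\mathbf w}\PP(N_{\mathbf w}\ge1),
\qquad T_k=\sum_{j<k}\log\big(p\,\mu\{\eps_j\}\big).
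\]
The random walk $T_k$ has integrable steps with mean $\log p-H(\mu)\ge0$. So $\sup_kT_k=\infty$ a.s., unless all steps vanish. In the latter case $\mu$ is uniform on $p$ points. Then $\PP(N_{\mathbf w}\ge1)$ is the probability that a critical Galton--Watson process with offspring law $\mathrm{Bin}(p,1/p)$ survives $k$ generations, which tends to zero. In both cases $\kappa=\infty$ a.s.

For $N\ge K$, counting distinct points and using \eqref{eq:leb}, we get
\begin{equation}\label{eq:empty}
\PP\big(\xi_{N,u}[-L,L]\ge1\big)\le n\,\E[1/\kappa_K;\ n|V-u|\le L]\to2L\,\E[1/\kappa_K\mid V=u].
\end{equation}
The right side tends to zero as $K\to\infty$, for almost every $u$. This proves statement 1.

\medskip
\noindent\textbf{The remaining cases.}
Condition (M) holds in each of them. For statement 3 this is Lemma \ref{lem:M}. For statement 2 take $\alpha$ as in Theorem \ref{thm:llt}. If $\alpha>1$, then $\alpha\dim\nu\ge\min\{\alpha,H(\mu)/\log p\}>1$, so (i) holds. If $\alpha\le1$, then $\ell\le\log p<H(\mu)$, and \eqref{eq:llt} gives (ii).

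We now assume (M). As in \cite{Minami,Krit}, we decompose the process into many blocks, which here are independent only conditionally. Choose $\eta>0$ with $(1+\eta)\log p<h$, and put
\[
M=\lfloor N/(1+\eta)\rfloor,\qquad\delta_k=p^{-(1+\eta/2)k}.
\]
Then $n=o(e^{hM})$ and $1/n=o(\delta_M)$. Since $F$ is injective outside a $\nu$-null set, almost surely $V(B')=V$ if and only if $U(B')=U$.

\smallskip
\noindent\emph{Step 1: distant leaves do not nearly coincide.}
Let $A_k$ be the event that $|V(B')-V|\le\delta_k$ for some leaf $B'\subseteq B_k\setminus B_{k-1}$. Given $(\eps_j)_{j\ge k}$, the variables $V$ and $V(B')$ are independent with a common law $\pi$. Divide $[0,1]$ into $\lfloor1/\delta_k\rfloor$ equal intervals $J$. By (M), $\sum_J\big|\pi(J)-|J|\big|\le e^{-ck}$ for large $k$.

Call $J$ heavy if $\pi(J)>2|J|$. The heavy intervals have total length at most $e^{-ck}$. Hence they and their neighbours have $\pi$-mass at most $4e^{-ck}$. If $V$ avoids all of these, a union bound over $B'$ shows that $A_k$ has conditional probability at most $12p^k\delta_k$. Thus
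\[
\PP(A_k)\le4e^{-ck}+12p^{-\eta k/2}.
\]
Almost surely only finitely many $A_k$ occur. In particular $\kappa<\infty$.

Let $A_{K,r}$ be the event that either $A_k$ occurs for some $k>K$, or $0<|V(B')-V|\le r$ for some leaf $B'\subseteq B_K$. With $r$ rational, monotone convergence gives, for almost every $u$,
\begin{equation}\label{eq:AKr}
\lim_{K\to\infty}\lim_{r\to0}\PP(A_{K,r}\mid V=u)=0,\qquad
\lim_{K\to\infty}\PP(\kappa_K\ne\kappa\mid V=u)=0 .
\end{equation}

\smallskip
\noindent\emph{Step 2: the high levels do not affect the intensity.}
Let $\mathcal G$ be generated by the disorder on the horocycles $\cH_j$, $j\ge M$. For fixed $K<M$, let $\mathcal K$ be generated by the disorder on the balls strictly inside $B_K$. Then $\kappa_K$ is $\mathcal K$-measurable, and $\mathcal K$ is independent of $\mathcal G$. Put $x=n(V-u)$. For a bounded half-open interval $I$ with rational endpoints, set
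\[
e_{N,I}(u)=n\,\E\big|\PP(x\in I\mid\mathcal K,\mathcal G)-\PP(x\in I\mid\mathcal K)\big| .
\]
We have $V=F(U_K+a^KU')$, where $U'=\sum_{j\ge0}a^j\eps_{K+j}$ is independent of $\mathcal K$. Let $u$ run through an arithmetic progression of step $|I|/n$. Given $\mathcal K$, the events $\{x\in I\}$ then partition the range of $U'$ into at most $n/|I|+2$ intervals. For large $N$ this is at most $e^{h(M-K)}$. Apply (M) to $U'$ with $k=M-K$, and integrate over the starting point of the progression. We obtain
\[
\int_\R e_{N,I}(u)\,du\le|I|\,e^{-c(M-K)}.
\]
This is summable in $N$. Hence $e_{N,I}(u)\to0$ for almost every $u$, for all $I$ and $K$.

\smallskip
\noindent\emph{Step 3: the Laplace functional.}
Let $g\ge0$ be a step function on finitely many disjoint intervals $I\subset[-L,L]$ of the above kind. Put
\[
G(m,x)=\frac{1-e^{-mg(x)}}m,\qquad
\Gamma=\sum_{m\ge1}\PP(\kappa=m\mid V=u)\int G(m,y)\,dy .
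\]
For each of the $p^{N-M}$ balls $D\in\cH_M$ in $O$, let $\xi^D$ be the part of $\xi_{N,u}$ coming from the leaves in $D$. Given $\mathcal G$, these processes are independent. Therefore
\begin{equation}\label{eq:laplace}
\E e^{-\xi_{N,u}(g)}=\E\prod_D(1-q_D),\qquad q_D=\E\big[1-e^{-\xi^D(g)}\mid\mathcal G\big].
\end{equation}

Divide the quantity $1-e^{-\xi^D(g)}$ equally among the leaves of $D$ whose points lie in $[-L,L]$. For large $N$ we have $2L/n\le\min\{r,\delta_M\}$. If $|x|\le L$ and $A_{K,r}$ fails, then the points of $\xi^{B_M}$ in $[-L,L]$ are exactly $\kappa_K$ copies of $x$. So the share of $B$ equals $G(\kappa_K,x)$. If $|x|>L$ both quantities vanish, and in any case both lie in $[0,1]$. Summing over the leaves, and using homogeneity and Step 2, we find
\[
\sum_D\E\big|q_D-p^{M-N}\Gamma\big|\le n\,\PP(A_{K,r},\,|x|\le L)+\sum_Ie_{N,I}(u)+\big|n\,\E G(\kappa_K,x)-\Gamma\big| .
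\]
Let $N\to\infty$, then $r\to0$, and then $K\to\infty$. By \eqref{eq:leb} and \eqref{eq:AKr}, the left side tends to zero for almost every $u$. It bounds the difference between \eqref{eq:laplace} and $(1-p^{M-N}\Gamma)^{p^{N-M}}$. Hence $\E e^{-\xi_{N,u}(g)}\to e^{-\Gamma}$, which is the Laplace functional of $\sum_mm\Pi_m$.

All intensities are bounded by Lebesgue measure, so the convergence extends to continuous $g\ge0$ with compact support. Finally, if $\mu$ has no atoms then $\kappa=1$ a.s., since $U(B)$ contains the term $\eps(B)$, which is independent of all the other terms of $U(B)-U(B')$.
\end{proof}

\section{Central limit theorem}

As in \cite{BC}, let $\overline\lambda_O$ be the arithmetic mean of the eigenvalues of the leaves in $O$, and put $\Lambda_N=(\overline\lambda_O-\E\overline\lambda_O)/\sqrt{\operatorname{Var}\overline\lambda_O}$. Subtracting a constant from the $\eps(B)$ does not change $\Lambda_N$, so in this section we take them centred. Grouping the terms by horocycles gives
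\begin{equation}\label{eq:ZN}
\Lambda_N=\frac{Y_N+X}{\sigma_N},\qquad Y_N=\sum_{j=0}^N\theta^jS_j,\qquad\theta=p^{\alpha-1}.
\end{equation}
Here $S_j$ is a sum of $p^j$ independent copies of $\eps_0$, the variable $X$ has the law of $aU$, and all of these are independent. Moreover
\[
\sigma_N^2=\operatorname{Var}(Y_N+X)\asymp\sum_{j\le N}(p\theta^2)^j,\qquad p\theta^2=p^{2\alpha-1}.
\]
Thus $\Lambda_N$ converges in law to a variable $\Lambda^\alpha$. For $\alpha\ge1/2$ it is standard normal, by Lyapunov's theorem. For $\alpha<1/2$ the series $Y_\infty$ converges in $L^2$, and $\Lambda^\alpha=(Y_\infty+X)/\sigma_\infty$. Define
\[
\Phi(t)=|\widehat\nu(at)|\prod_{j\ge0}|\widehat\mu(\theta^jt)|^{p^j}.
\]

\begin{theorem}\label{thm:clt}
Let $\mu$ be any non-degenerate law with compact support in $(-1,1)$.
\begin{enumerate}
\item If $\mu$ is discrete and the density of states does not exist, then $\Lambda_N$ does not converge in total variation.
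\item Suppose that the density of states exists. If $\alpha\notin\mathcal E_p$, or if $\mu$ is not discrete, then $\Lambda_N\to\Lambda^\alpha$ in total variation. For $\alpha\in\mathcal E_p$, this convergence holds if and only if $\Phi(t)=0$ for all $t\ne0$.
\item For almost every $\alpha>0$, we have $\Lambda_N\to\Lambda^\alpha$ in total variation if and only if $H(\mu)>\alpha\log p$. For almost every $\alpha>1/2$ with $H(\mu)>\alpha\log p$,
\[
\|P_{\Lambda_N}-\mathcal N(0,1)\|\le Cn^{-\min\{3\alpha-3/2,\,1/2\}},
\]
where $C$ depends on $p$, $\alpha$ and $\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g_N$ be the Fourier transform of the law of $Y_N+X$, and put
\[
D_N(t)^2=\sum_{j\le N}p^j\big(1-|\widehat\mu(\theta^jt)|^2\big).
\]
Then $|g_N|\le e^{-D_N^2/2}$, and $|g_N|$ decreases to $\Phi$. By \eqref{eq:sin} and Minkowski's inequality, $D_N$ is even and subadditive. Fix a small $u_0>0$ such that $1-|\widehat\mu(u)|^2\ge cu^2$ for $|u|\le u_0$.

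\medskip
\noindent\textbf{Statement 1.}
The law of $\Lambda^\alpha$ is absolutely continuous. This needs checking only for $\alpha<1/2$. For large $|t|$ choose $j$ with $\theta u_0<\theta^j|t|\le u_0$. Then $\Phi(t)\le e^{-cp^j}\le e^{-c|t|^{c}}$, which is integrable. If $\mu$ is discrete, so is $Y_N$. The singular part of the law of $Y_N+X$ then has the same mass as that of $\nu$, for every $N$. The statement follows.

\medskip
\noindent\textbf{Statement 2.}
For $\alpha<1/2$, realize the $S_j$ on one probability space, so that $Y_N\to Y_\infty$ a.s. Since $X$ has a density, the claim follows from the continuity of translations and dilations in $L^1$.

Let $\alpha\ge1/2$, so that $\sigma_N\to\infty$. We first show that convergence in total variation is equivalent to $\Phi=0$ on $\R\setminus\{0\}$. Necessity follows from
\begin{equation}\label{eq:nec}
|g_N(t)|\le\|P_{\Lambda_N}-\mathcal N(0,1)\|+e^{-2\pi^2\sigma_N^2t^2}.
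\end{equation}

For sufficiency, we claim that there are $c_1,C_1>0$ such that for all $R\ge1$ and all $N$
\begin{equation}\label{eq:gap}
D_N(t)\le2R\quad\text{and}\quad|t|\le b_R:=c_1R^{-C_1}\qquad\text{imply}\qquad|t|\le C_1R/\sigma_N .
\end{equation}
Take $c_1\le u_0$. If $\theta^j|t|\le u_0$ for all $j\le N$, then $D_N(t)\ge c\sigma_N|t|$, as required. Otherwise $\theta>1$, and $u_0/\theta<\theta^j|t|\le u_0$ for some $0\le j<N$. Then $cp^j\le4R^2$, so $|t|>u_0\theta^{-j-1}\ge cR^{-C}$. This is excluded by a suitable choice of $c_1$ and $C_1$, and \eqref{eq:gap} follows.

Fix $r>0$ and cut $[-1/r,1/r]$ into intervals of length at most $b_R$. By subadditivity and \eqref{eq:gap}, each of them meets $\{D_N\le R\}$ in a set of diameter at most $C_1R/\sigma_N$. So $\{|t|\le1/r:D_N(t)\le R\}$ has measure at most $C_rR^{C}/\sigma_N$. Summing over integers $R$ gives
\[
\sigma_N\int_{|t|\le1/r}|g_N(t)|\,dt\le C_r .
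\]
On $C_1R/\sigma_N<|t|\le b_R$ we have $|g_N|\le e^{-2R^2}$. On $b_R\le|t|\le1/r$, Dini's theorem shows that $|g_N|\to0$ uniformly. Hence
\[
\limsup_{N\to\infty}\ \sigma_N\int_{C_1R/\sigma_N<|t|\le1/r}|g_N(t)|^2dt\le C_re^{-2R^2}.
\]
Together with convergence in law, this shows that $g_N(t/\sigma_N)\widehat\psi(rt/\sigma_N)\to e^{-2\pi^2t^2}$ in $L^2$. So the density of $(Y_N+X+rZ)/\sigma_N$ converges to the normal density in $L^2$, and by Scheff\'e's lemma in $L^1$. Removing the term $rZ$ changes the law by at most $\|P_X-P_X*\psi_r\|$. This does not depend on $N$ and tends to zero with $r$, because $X$ has a density. Sufficiency is proved.

It remains to show that $\Phi(t)>0$ for some $t\ne0$ forces $\alpha\in\mathcal E_p$ and $\mu$ discrete. If $\Phi(t)>0$, then $\sup_ND_N(t)<\infty$. By \eqref{eq:sin},
\begin{equation}\label{eq:pisot}
\sum_jp^j|\theta^jt\eps^*|_\Z^2<\infty\quad\text{a.s.}
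\end{equation}
Recall that $\eps^*\ne0$ with positive probability.

If $\theta<1$, then \eqref{eq:pisot} contradicts $p\theta^2\ge1$.

If $\theta=1$, then $t\eps^*\in\Z$ a.s., so $|\widehat\mu(p^it)|=1$ for all $i\ge0$. As $a=1/p$, this gives $|\widehat\nu(p^it)|=|\widehat\nu(at)|>0$ for all $i\ge0$, contradicting the Riemann--Lebesgue lemma.

So $\theta>1$. By Pisot's theorem, $\theta$ is a Pisot number and $t\eps^*\in\mathbb{Q}(\theta)$ a.s. In particular $\mu$ is discrete. Take a non-zero value $x$ of $t\eps^*$ satisfying \eqref{eq:pisot}. Let $\theta_i,x_i$ be the images of $\theta,x$ under the other embeddings of $\mathbb{Q}(\theta)$. The traces $\theta^jx+\sum_i\theta_i^jx_i$ are rationals with a common denominator, and their distance to $\Z$ tends to zero. Hence they are eventually integers, and \eqref{eq:pisot} gives $\sum_i(\sqrt p\,\theta_i)^jx_i\to0$. The $\theta_i$ are distinct and the $x_i$ are non-zero. Inverting a Vandermonde matrix, we conclude that $\sqrt p\,|\theta_i|<1$ for each $i$. Thus $\alpha\in\mathcal E_p$.

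\medskip
\noindent\textbf{Statement 3.}
If $H(\mu)<\ell$, then $\mu$ is discrete and $\nu$ is singular, so statement 1 applies. For almost every $\alpha$ with $H(\mu)>\ell$, Theorem \ref{thm:llt} and statement 2 apply. This proves the equivalence.

For the rate we may assume that $\alpha\ne2/3,1$, that Theorem \ref{thm:llt} holds, and that Lemma \ref{lem:fourier} holds for $b=\min\{\theta,1/\theta\}$. Choose $A\ge1$ so large that $r=n^{-A}$ satisfies $\|P_X-P_X*\psi_r\|\le C/n$. Adding $rZ/\sigma_N$ both to $\Lambda_N$ and to the normal variable then changes their distance by $O(1/n)$. We use the inequality $\|f\|_1\le C(\|\widehat f\|_2+\|\widehat f\,'\|_2)$. It suffices to bound, on $|t|\le\sigma_N/r$, the $L^2$-norms of
\[
G_N(t)=g_N(t/\sigma_N)-e^{-2\pi^2t^2}
\]
and of $G_N'$ by a constant times the Lyapunov ratio
\[
\mathbb L_3=\sigma_N^{-3}\Big(1+\sum_{j\le N}p^j\theta^{3j}\Big)\asymp n^{-\min\{3\alpha-3/2,\,1/2\}} .
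\]

Put $t_N=u_0/\max\{1,\theta^N\}$. For $|t|\le t_N\sigma_N$, every factor of $g_N(t/\sigma_N)$ has its argument in $[-u_0,u_0]$. Taylor expansion of $\log\widehat\mu$ and of its derivative gives
\[
|G_N(t)|+|G_N'(t)|\le C\,\mathbb L_3(t^2+t^4)e^{-ct^2}.
\]
Beyond this range the Gaussian term is negligible, since $t_N\sigma_N\ge cn^c$.

Finally, we claim that $D_N(t)^2\ge cn^c$ for $t_N<|t|\le n^A$. Consider the numbers $\theta^j|t|$ with $N/2\le j\le N$.
\begin{itemize}
\item If they all exceed $u_0$, the largest lies between two positive powers of $n$, for large $N$. Lemma \ref{lem:fourier} then gives $D_N(t)^2\ge p^{N/2}$.
\item If they lie on both sides of $u_0$, one of them is in $[bu_0,u_0]$, and $D_N(t)^2\ge cp^{N/2}$.
\item If none exceeds $u_0$, then $\theta<1$ and $|t|>u_0$. The term $j=N$ gives $D_N(t)^2\ge cn^{2\alpha-1}$.
\end{itemize}
So $|g_N|\le e^{-cn^c}$ in this range. The same holds for $g_N'$ up to a power of $n$, because differentiation removes only one factor at a time. This range therefore contributes less than any negative power of $n$.
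\end{proof}

\begin{remark}
Suppose that $\mu$ has two atoms. For $\alpha>1$ we have $H(\mu)\le\log2<\ell$, so $\nu$ is singular and the set $\mathcal E_p$ plays no role. Thus, for every $\alpha>0$, convergence in total variation is equivalent to the absolute continuity of the (possibly biased) Bernoulli convolution $\nu$. On the other hand $H(\mu)\le\log p$, so the local limit in Theorem \ref{thm:poisson} is empty for every $\alpha$.
\end{remark}

\section{An example}

Let $p=2$ and let $\mu$ be uniform on four equally spaced points, so that $H(\mu)=\log4$. By Theorem \ref{thm:poisson}, the local limit is compound Poisson for almost every $\alpha$. If $a$ is transcendental, two eigenvalues coincide only when their words do. Then $\kappa$ is independent of $V$, and $\E\kappa=1+\sum_{k\ge1}2^{k-1}4^{-k}=3/2$. By Theorem \ref{thm:clt}, the mean converges in total variation for almost every $\alpha<2$ and for no $\alpha>2$.

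Neither ``almost every'' can be removed. Let $\varphi=(1+\sqrt5)/2$. The proof below uses the classical arguments of Erd\H{o}s \cite{Erdos} and Garsia \cite{Garsia}.

\begin{theorem}
Let $p=2$ and let $\mu$ be uniform on four equally spaced points.
\begin{enumerate}
\item For $\alpha=\log_2\varphi$ and almost every $u$, the process $\xi_{N,u}$ converges to the empty process.
\item For $\alpha=1+\log_2\varphi$, the density of states exists and is bounded, and $\Lambda_N$ is asymptotically normal, but $\liminf_N\|P_{\Lambda_N}-\mathcal N(0,1)\|>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both statements are invariant under affine changes of the digits, so we take them to be $0,1,2,3$.

In the first case $a=1/\varphi$. A non-zero difference of two values of $\varphi^{k-1}U_k$ lies in $\Z[\varphi]$ and has a bounded conjugate. Its norm is a non-zero integer, so it is bounded away from zero. Hence $U_k$ takes at most $C\varphi^k$ values. Now $2^k\,\E[1/\kappa_k]$ is the expected number of distinct eigenvalues of leaves in $B_k$. Therefore $\E[1/\kappa_k]\le C(\varphi/2)^k$ and $\kappa=\infty$ a.s. The claim follows from \eqref{eq:empty}.

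In the second case $\theta=\varphi$, and $\beta=1/a=1+\sqrt5$ has minimal polynomial $z^2-2z-4$. Its conjugate $\beta'$ satisfies $|\beta'|=\sqrt5-1>1$. A non-zero integer polynomial with coefficients in $[-3,3]$ cannot vanish at $\beta$, since its lowest non-zero coefficient would be divisible by $4$. If its degree is less than $k$, its value at $\beta'$ is $O(|\beta'|^k)$. Its value at $\beta$ is thus at least $c|\beta'|^{-k}$ in modulus. So $\nu_k$ is uniform on $4^k$ points at mutual distances at least $c(\beta|\beta'|)^{-k}=c4^{-k}$. Letting $k\to\infty$ shows that $\nu$ has a bounded density.

The function $|\widehat\mu(t)|=|\sin4\pi t|/|4\sin\pi t|$ vanishes only at non-integer rationals, whereas $a^j$ and $\varphi^j$ are irrational for $j\ge1$. So no factor of $\Phi(1)$ vanishes. Moreover $|\varphi^j|_\Z\le\varphi^{-j}$ and $2<\varphi^2$, whence $\sum_j2^j\big(1-|\widehat\mu(\varphi^j)|^2\big)<\infty$. Thus $\Phi(1)>0$, and \eqref{eq:nec} completes the proof.
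\end{proof}

\end{document}
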